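# Jensen convex functions on closed Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every real-valued convex function on a closed Riemannian manifold is constant. We ask whether this persists when convexity is required only at midpoints and no regularity is assumed. It does on round spheres of dimension at least two. We prove that on any closed connected manifold of dimension at least two it fails for a generic smooth metric, and even for all members of a generic compact finite-dimensional family of metrics. Nevertheless, the metrics for which it persists are $C^\infty$-dense among the metrics with conjugate points.

*Keywords:* Jensen convex functions; Generic metrics; Conjugate points; Dini derivative; Riemannian manifolds

## 1. Introduction

The nonsmooth analysis of convex functions on Riemannian manifolds starts from local boundedness. Ferreira [7] characterizes convexity by monotonicity of the Dini derivative within the class of locally Lipschitz functions. In Section 4 of that paper he points out that, in Euclidean space, local boundedness is obtained from a simplex and Jensen's inequality, and that Riemannian versions of these tools were lacking. Real-valued geodesically convex functions are in fact continuous, see Brunel and Pansu [4].

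Jensen's own definition [11] asks for the convexity inequality only at midpoints. In $\mathbb R^n$ such a function is continuous once it is bounded above on an open set, by the theorem of Bernstein and Doetsch [3], while Hamel's additive functions [8] show that discontinuous examples exist. Maksa and Páles [13] used derivations of $\mathbb R$ to obtain discontinuous examples for power means with rational exponents. These constructions depend on algebraic formulas for the mean, which a general metric does not provide.

Our question is global: *can a closed curved manifold carry a nonconstant Jensen convex function?* We have not found it in the literature. Call a metric *rigid* if there is no such function. The round metric of $S^n$, $n\ge2$, is rigid, and one might expect the same of nearby metrics. For every closed connected manifold of dimension at least two we prove the following.

* A generic smooth metric is not rigid. Moreover, a generic smooth family of metrics, parametrized by any closed manifold, has no rigid member (Theorem 1). In this sense rigidity has infinite codimension.
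* Every metric with conjugate points is a $C^\infty$ limit of rigid metrics (Theorem 2).

On a sphere, therefore, both the rigid and the nonrigid metrics are dense.

The closest work on generic metrics is that of Lytchak and Petrunin [12], who use transversality to study convex sets. Our transversality argument follows the pattern of the bumpy metric theorem [1]. It yields an inequality between points and relations, of the kind used by Hrushovski [10]. We turn that inequality into a function by means of Rado's theorem [16] and Edmonds' device of indeterminate coefficients [6]. In Theorem 2 we create a fixed point of high order and perturb it into an arc of fixed points. This strategy comes from dynamics, see Asaoka, Shinohara and Turaev [2].

Section 1.1 fixes notation and states the results that we quote. Section 2 gives examples and two criteria for a Jensen convex function to be constant. Section 3 counts rational relations along geodesics. Theorems 1 and 2 are proved in Sections 4 and 5, and Section 6 contains some remarks.

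### 1.1. Notation and auxiliary results

Throughout, $M$ is a closed connected manifold of dimension $n\ge2$, metrics are smooth, and the axiom of choice is assumed. For Jacobi fields and the index form we refer to [5]. The midpoint of two nearby points is written $m(x,y)$. The map $m$ is smooth near the diagonal, and $dm_{(x,x)}(v,w)=(v+w)/2$.

Consider finitely many compact arcs on distinct geodesics, none of which runs more than once around a closed geodesic. They have only finitely many multiple points, since two geodesic branches with a common tangent line coincide.

For a closed manifold $S$, possibly a point, $\mathcal G(S)$ denotes the space of smooth families $(g_s)_{s\in S}$ of metrics on $M$, with the $C^\infty$ topology. It is open in a separable Fréchet space, so its residual subsets are dense.

We use three classical theorems.

*Parametric transversality* [9, Chapter 3]. If a smooth map $W\times P\to Y$ is transverse to a submanifold $\Delta$, then so is its restriction to $\{w\}\times P$ for a dense set of $w$.

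*Mycielski's theorem* [14]. Given countably many meagre sets $Z_i\subset M^{d_i}$, there is a dense countable union of Cantor sets $H\subset M$ such that no tuple of distinct points of $H$ belongs to any $Z_i$.

*Rado's theorem*, in defect form [16], [15, Section 11.2]. Let $(A_p)_{p\in Y}$ be a finite family of finite sets of vectors. The largest number of linearly independent vectors that can be selected, at most one from each $A_p$, is
$$\min_{C\subset Y}\Big(|C|+\dim\operatorname{span}\bigcup_{p\in Y\setminus C}A_p\Big).$$

## 2. Jensen convex functions

In this section we show that an upper bound on a small set forces a Jensen convex function to be constant.

**Definition 1.** A function $f:M\to\mathbb R$ is *Jensen convex* if
$$f(\gamma(1/2))\le\tfrac12f(\gamma(0))+\tfrac12f(\gamma(1))$$
for every minimal geodesic $\gamma:[0,1]\to M$. The metric is *rigid* if all such functions are constant.

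**Lemma 1.** *If $f$ is Jensen convex, then for every geodesic $\gamma$, minimal or not,*
$$f(\gamma(\lambda))\le(1-\lambda)f(\gamma(0))+\lambda f(\gamma(1)),\qquad\lambda\in\mathbb Q\cap[0,1].\tag{1}$$

**Proof.** Take a large integer $N$ with $N\lambda\in\mathbb Z$. Then $\gamma$ is minimal on intervals of length $2/N$, so the sequence $f(\gamma(i/N))$ is convex. □

**Example 1.** The unit sphere $S^n$ is rigid. Indeed, a periodic convex sequence is constant, so $f(x)=f(y)$ whenever $d(x,y)=\pi/2$. Any two points are at distance $\pi/2$ from some third point.

**Example 2.** The flat torus $\mathbb R^n/\mathbb Z^n$ is not rigid. Take $f(x)=a(x_1)$, where $a$ is a nonzero additive function with $a(1)=0$.

**Proposition 1.** *A Jensen convex function on $M$ that is bounded above on a nonempty open set is constant.*

**Proof.** Let $\Omega$ be the open set of points near which $f$ is bounded above. Given $y\in\overline\Omega$, choose $x\in\Omega$ close to $y$, and $p$ with $m(x,p)=y$. The map $m(\cdot,p)$ is a local diffeomorphism at $x$, so $y\in\Omega$. Hence $\Omega=M$, and $f$ is bounded above by compactness. For any geodesic $\gamma$, the sequence $(f(\gamma(i)))_{i\in\mathbb Z}$ is then convex and bounded above, hence constant. Any two points are of the form $\gamma(0),\gamma(1)$. □

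We call a metric *irreducible* if $0$ and $TM$ are its only parallel distributions.

**Proposition 2.** *If the metric is irreducible, a Jensen convex function that is bounded above on one regular smooth arc is constant.*

**Proof.** Let $N_x$ be the set of velocities $c'(0)$ of smooth curves with $c(0)=x$ and $f\circ c$ bounded above near $0$. Reparametrizing curves and taking their midpoints shows that $N_x$ is a linear subspace of $T_xM$.

For $y$ near $x$, let $p=\exp_x(2\exp_x^{-1}y)$, and let $A_{xy}:T_xM\to T_yM$ be twice the differential of $m(\cdot,p)$ at $x$. This map is invertible and $A_{xy}N_x\subset N_y$. Exchanging $x$ and $y$ shows that the dimensions agree. Thus $N_y=A_{xy}N_x$, and $N$ is a smooth distribution.

If $y=\exp_x(tv)$, then $A_{xy}w=2J(t)$, where $J$ is the Jacobi field with $J(0)=w$ and $J(2t)=0$. In a parallel frame, $2J(t)=w+O(t^2)$. So $N$ is spanned near $x$ by sections whose covariant derivatives vanish at $x$. Therefore $N$ is parallel. Since $N\ne0$, we get $N=TM$.

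Choose curves $c_1,\dots,c_n$ as above, with independent velocities at a point $x$. The map
$$(t_1,\dots,t_n)\mapsto m\big(c_1(t_1),m(c_2(t_2),\dots,m(c_n(t_n),x)\dots)\big)$$
is a local diffeomorphism at $0$, and $f$ is bounded above on the image of a neighborhood of $0$. Proposition 1 applies. □

**Corollary 1.** *If the metric is irreducible and $f$ is nonconstant and Jensen convex, then its upper Dini derivative $\limsup_{t\to0^+}(f(\exp_ptv)-f(p))/t$ equals $+\infty$ for all $p$ and all $v\ne0$.*

**Proof.** Otherwise $f$ is bounded above on a geodesic arc. □

## 3. Rational relations along geodesics

We now prove that, for a generic metric, a finite set has at most as many independent rational relations along geodesics as it has points.

Fix a metric. For each complete unparametrized geodesic $L$, choose a unit speed parametrization $\gamma_L:\mathbb R\to M$. Let $\Pi_L$ be its group of periods, which is zero unless $L$ is closed.

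**Definition 2.** A *flag* is a pair $e=(L,t)$ with $t\in\mathbb R/\Pi_L$. Its *base point* is $\pi(e)=\gamma_L(t)$. Consider the rational vector spaces
$$V_L=\mathbb Q\oplus(\mathbb R/\mathbb Q\Pi_L),\qquad V=\bigoplus_LV_L,$$
and put $v(e)=(1,t)\in V_L$. The *nullity* of a finite set $F$ of flags is
$$\nu(F)=|F|-\dim_{\mathbb Q}\operatorname{span}v(F).$$

For example, three equally spaced flags on a nonclosed geodesic have nullity one.

**Definition 3.** A *pattern* consists of

* integers $N\ge1$ and $k_1,\dots,k_l\ge2$;
* a surjection $\iota$ from $I=\{(j,i):1\le j\le l,\ 1\le i\le k_j\}$ onto $\{1,\dots,N\}$;
* subspaces $R_j\subset\mathbb Q^{k_j}$, consisting of vectors with coordinate sum zero, such that the sets
$$T_j=\{t\in\mathbb R^{k_j}:0=t_1<\dots<t_{k_j}=1,\ \ \rho\cdot t=0\text{ for all }\rho\in R_j\}$$
are nonempty.

There are countably many patterns. Put $\nu_j=\dim R_j$. The annihilator of $R_j$ contains the constant vectors and a vector with $t_1\ne t_{k_j}$. Hence $T_j$ is a manifold of dimension $k_j-2-\nu_j$. In particular $\nu_j\le k_j-2$.

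Let $S$ be a closed manifold of dimension $r$. For a pattern, set $P=S\times\prod_j(TM\times T_j)$. Given $g\in\mathcal G(S)$ and $z=(s,(w_j,t^j)_j)\in P$, let $\gamma_j:[0,1]\to M$ be the $g_s$-geodesic with initial velocity $w_j$, and define
$$\mathrm{ev}_g(z)=\big(\gamma_j(t^j_i)\big)_{(j,i)\in I}\in M^I.$$
Let $\Delta\cong M^N$ be the submanifold of tuples that are constant on the fibers of $\iota$. Then
$$\dim P-\operatorname{codim}\Delta=r+nN-\sum_j\big((n-1)(k_j-2)+\nu_j\big)\le r+n\Big(N-\sum_j\nu_j\Big).\tag{2}$$
We say that $z$ is *simple* for $g$ if all $w_j\ne0$ and each subarc $\gamma_j((t^j_i,t^j_{i+1}))$ contains a point that the arcs $\gamma_1,\dots,\gamma_l$ together visit only once.

**Lemma 2.** *For $g$ in a residual subset of $\mathcal G(S)$, and for every pattern, $\mathrm{ev}_g$ is transverse to $\Delta$ at all simple points.*

**Proof.** Fix a pattern, and let $z$ be simple for $g$. We first find a finite-dimensional space $W$ of symmetric tensors on $M$ such that $(h,z')\mapsto\mathrm{ev}_{g+h}(z')$, with $h\in W$, is a submersion at $(0,z)$.

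Write $\gamma=\gamma_j$ and $t_i=t^j_i$. By simplicity, there is an open set $U$ that meets the arcs only in an embedded subarc $\gamma(I_0)$, with $I_0\subset(t_i,t_{i+1})$. Let $\varphi$ be supported in $U$. Vary the metric in the direction $2\varphi g_s$, keeping the initial velocities fixed. The other arcs do not move, and the variation field $Y$ of $\gamma$ is the solution of
$$Y''+R(Y,\gamma')\gamma'=\|\gamma'\|^2(\operatorname{grad}\varphi)^\perp-(\varphi\circ\gamma)'\gamma',\qquad Y(0)=Y'(0)=0.$$
Let $J$ be any normal Jacobi field and $a\in\mathbb R$. Let $\chi$ pass smoothly from $0$ to $1$ within a compact part of $I_0$. We can prescribe along $\gamma(I_0)$
$$\varphi\circ\gamma=-a\chi',\qquad\|\gamma'\|^2(\operatorname{grad}\varphi)^\perp=(\chi J)''+R(\chi J,\gamma')\gamma'.$$
Then $Y=\chi\,(J+a\gamma')$. Thus $\gamma(t_{i+1})$ can be moved in any direction while the earlier points stay fixed. The first point $\gamma(0)$ is moved by varying $w_j$. These variations form a block triangular system with surjective diagonal blocks, which gives $W$.

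The same $W$ works on $\mathcal U\times K$, for an open neighborhood $\mathcal U$ of $g$ and a compact neighborhood $K$ of $z$. The families in $\mathcal U$ for which transversality fails somewhere on $K$ form a relatively closed set. By parametric transversality this set has empty interior. Countably many sets $\mathcal U\times\operatorname{int}K$ cover all the simple pairs $(g,z)$, and there are countably many patterns. □

**Proposition 3.** *Let $g$ belong to the residual set of Lemma 2. There is a dense countable union of Cantor sets $H\subset M$ such that, for every $s\in S$ and every finite set $F$ of flags of $g_s$,*
$$\nu(F)\le|\pi(F)\setminus H|+\lfloor r/n\rfloor.\tag{3}$$

**Proof.** For each pattern, the points of $\mathrm{ev}_g^{-1}(\Delta)$ at which transversality holds form a manifold $Z$. It is empty or has the dimension computed in (2). Each ordered choice of $d$ of the $N$ points gives a smooth map $Z\to M^d$. If $\dim Z<nd$, its image is $\sigma$-compact and null, hence meagre. Apply Mycielski's theorem to all these images to obtain $H$.

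Nullity is additive over geodesics. So in proving (3) we may discard the geodesics on which $F$ has nullity zero, and assume that some remain. On each remaining geodesic, list the times of the flags as $t_1<\dots<t_k$. If the geodesic is closed with least period $\tau$, choose these times in $[t_1,t_1+\tau)$ and append $t_1+\tau$. Let $R_j$ be the space of rational relations among the resulting vectors $(1,t_i)\in\mathbb Q\oplus\mathbb R$.

In the closed case the list has one extra vector, and its rank exceeds by one the rank modulo $(0,\tau)$. In both cases, then, $\dim R_j$ is the nullity of $F$ on that geodesic.

Rescale each list affinely to $[0,1]$, which preserves the relations. We obtain a pattern with $N=|\pi(F)|$ and $\sum\nu_j=\nu(F)$, and a point $z\in\mathrm{ev}_g^{-1}(\Delta)$. The arcs have finitely many multiple points, so $z$ is simple and $z\in Z$. The choice of $H$ now gives
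$$n\,|\pi(F)\cap H|\le\dim Z\le r+n\big(|\pi(F)|-\nu(F)\big),$$
and (3) follows. □

## 4. Existence of nonconstant Jensen convex functions

We look for a function that, along each geodesic, is the modulus of a complex solution of Jensen's equation. Its phase may depend on the geodesic as well as on the point. This freedom allows us to pass from the count (3) to the solvability of a linear system.

**Lemma 3.** *Fix a metric, a set $H\subset M$ and an integer $d\ge0$. Suppose that $\nu(F)\le|\pi(F)\setminus H|+d$ for all finite sets $F$ of flags. Then there is a finite set $H_0\subset H$ with the following property. For every $h:H\setminus H_0\to[0,\infty)$ there are an extension $f:M\to[0,\infty)$ and a $\mathbb Q$-linear map $\Lambda:V\to\mathbb C$ such that*
$$f(\pi(e))=|\Lambda v(e)|\quad\text{for every flag }e.$$

**Proof.** There are continuum many flags. So we can choose complex numbers $\sigma_e$ of modulus one that are algebraically independent over $\mathbb Q$. For instance, use $(x+i)/(x-i)$, with $x$ running through a transcendence basis of $\mathbb R$.

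Let $\mathcal R$ be the space of finitely supported rational vectors $(\rho_e)$ with $\sum\rho_ev(e)=0$, and let $\mathcal R_{\mathbb C}$ be its complex span. Define a linear map $T$ from $\mathcal R_{\mathbb C}$ to the finitely supported functions on $M\setminus H$ by
$$(T\rho)(p)=\sum_{\pi(e)=p}\sigma_e\rho_e.$$
We claim that $\dim\ker T\le d$. It suffices to prove this on the complex span of $\mathcal R(F)$, the space of relations supported in a finite set $F$. Note that $\dim\mathcal R(F)=\nu(F)$.

For $p\in Y=\pi(F)\setminus H$, let $A_p$ consist of the functionals $\rho\mapsto\rho_e$ on $\mathcal R(F)$ with $e\in F$ and $\pi(e)=p$. If $C\subset Y$, the common kernel of $\bigcup_{p\in Y\setminus C}A_p$ is $\mathcal R(F\cap\pi^{-1}(C\cup H))$. By hypothesis its dimension is at most $|C|+d$, so these functionals span a space of dimension at least $\nu(F)-|C|-d$. Rado's theorem selects at least $\nu(F)-d$ independent functionals, whose flags have distinct base points in $Y$.

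If $\sigma_e$ is replaced by $1$ on the selected flags and by $0$ on the others, the restriction of $T$ has rank at least $\nu(F)-d$. In a rational basis of $\mathcal R(F)$, its minors are polynomials in the $\sigma_e$ with rational coefficients. By algebraic independence, its actual rank is at least as large. This proves the claim.

Let $H_0$ consist of the points of $H$ that are base points of flags in the support of some element of $\ker T$. It is finite by the claim. Given $h$, put $h=0$ on $H_0$. The functional
$$\rho\mapsto-\sum_{\pi(e)\in H}\sigma_e\rho_e\,h(\pi(e))$$
vanishes on $\ker T$. It therefore factors through $T$, and so has the form $\sum_pu(p)(T\rho)(p)$ for some function $u:M\setminus H\to\mathbb C$. Setting $u=h$ on $H$, we obtain
$$\sum_e\rho_e\sigma_e\,u(\pi(e))=0\qquad\text{for all }\rho\in\mathcal R.$$
Hence $v(e)\mapsto\sigma_eu(\pi(e))$ extends to a $\mathbb Q$-linear map $\Lambda$. Take $f=|u|$. □

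**Theorem 1.** *Let $M$ be a closed connected manifold of dimension at least two, and let $S$ be a closed manifold, possibly a point. For every family in a residual subset of $\mathcal G(S)$, none of the metrics $g_s$ is rigid.*

*More precisely, for each $s$ there is a set $H_s\subset M$, meeting every nonempty open set in continuum many points, such that every function $H_s\to[0,\infty)$ extends to a Jensen convex function $f$ on $(M,g_s)$. The extension can be chosen so that along each geodesic*
$$f(\gamma(t))=|a_\gamma(t)+c_\gamma|,\tag{4}$$
*with $a_\gamma:\mathbb R\to\mathbb C$ additive and $c_\gamma\in\mathbb C$.*

**Proof.** Combine Proposition 3 with Lemma 3, and let $H_s=H\setminus H_0$. Using the restriction of $\Lambda$ to $V_L$, we have $f(\gamma_L(t))=|\Lambda(0,t)+\Lambda(1,0)|$. This is (4), and that form is preserved by affine changes of parameter. The triangle inequality shows that $f$ is Jensen convex. □

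## 5. Rigid metrics near metrics with conjugate points

By (1), moving $x$ a rational fraction of the way toward a fixed point gives a map $\Phi$ with $f\circ\Phi\le\lambda f+C$ and $\lambda<1$. Compositions and midpoints of such maps satisfy the same kind of estimate, so $f$ is bounded above on their fixed points. Our aim is to produce a whole arc of fixed points. Conjugate points supply the expansion that this requires.

**Lemma 4.** *A metric with conjugate points is a $C^\infty$ limit of metrics that have both a pair of conjugate points of multiplicity one and a point where the curvature operator is invertible. The latter property is $C^2$-open and implies irreducibility.*

**Proof.** If $N$ is parallel, $u\in N$ and $v\in N^\perp$, then $u\wedge v$ lies in the kernel of the curvature operator. This gives the last assertion, openness being clear.

Having a conjugate point is an open condition on the metric and the initial vector, since the index form of a longer segment has a negative direction. A conformal factor $e^{2\varphi}$, with $\varphi=\varepsilon d(x,\cdot)^2/2$ near a point $x$, changes the curvature operator at $x$ by $-2\varepsilon\,\mathrm{Id}$. So we may assume that this operator is invertible.

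For some $p$, a nonempty open set of directions at $p$ gives geodesics with points conjugate to $p$. Only countably many of these geodesics close up before the first conjugate point, because the regular points of $\exp_p$ in $\exp_p^{-1}(p)$ are isolated. Choose another one, $\gamma$, with first conjugate point $\gamma(T)$. The arc $\gamma|_{[0,T]}$ has finitely many multiple points. Its index form, on normal fields vanishing at the ends, is nonnegative. Let $J\ne0$ be in its kernel.

Make a small conformal change $e^{2\varphi}$, supported near an interior subarc that is visited only once. Take $\varphi$ and $d\varphi$ zero along the arc, and let the normal Hessian of $\varphi$ be a nonnegative bump function times the squared norm of the component orthogonal to $J$. Then $\gamma|_{[0,T]}$ remains a geodesic, and its index form increases by $\int\operatorname{Hess}\varphi(Y,Y)$. An element $Y$ of the new kernel thus lies in the old kernel and equals some multiple $cJ$ at an interior time. There is no interior conjugate point, so $Y=cJ$. Hence the new kernel is $\mathbb RJ$. □

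In the remainder of this section $k\ge4$ is fixed, and jets are $k$-jets at the origin.

**Lemma 5.** *Let $\Theta$ be a smooth germ of a map of $\mathbb R^n$ fixing $0$. Suppose that $d\Theta_0$ has a simple eigenvalue $\mu<-1$, and that its other eigenvalues have modulus less than one. Let $y\mapsto\ell(y)w$ be the spectral projection for $\mu$, with $\ell(w)=1$. Then the jets of $y\mapsto\Theta^j(\mu^{-j}y)$ converge to that of $c(\ell(y))$, where $c$ is a polynomial curve with*
$$c(0)=0,\qquad c'(0)=w,\qquad\Theta(c(t))=c(\mu t)+O(t^{k+1}).$$

**Proof.** For $1\le d\le k$, let $U\varphi=\varphi\circ\Theta$ act on the $d$-jets of functions vanishing at $0$. This operator is block triangular with respect to degree, and its eigenvalues are the products of between one and $d$ eigenvalues of $d\Theta_0$. So $\mu^d$ is a simple eigenvalue, with eigenvector $\ell^d$, and all the others have smaller modulus. Consequently $\mu^{-dj}U^j\varphi$ tends to a multiple of $\ell^d$.

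Applied to the coordinate functions, this shows that the degree $d$ term of $\Theta^j(\mu^{-j}y)$ tends to $\ell(y)^dc_d$ for a vector $c_d$, with $c_1=w$. Put $c(t)=\sum_{d=1}^kc_dt^d$. The last identity follows by passing to the limit in $\Theta(\Theta^j(\mu^{-j}y))=\Theta^{j+1}(\mu^{-j-1}\mu y)$. □

The next lemma corrects a small error in a jet by changing the metric. In it, $m$ refers to the original metric $g$.

**Lemma 6.** *Let $[o,q]$ be a short geodesic segment, and let $c$ be a regular curve with $c(0)=o$, not tangent there to $[o,q]$. Let $Z$ be a compact set such that $Z\cap[o,q]$ does not accumulate at $o$. Let $x_j,\tilde x_j$ be germs of smooth curves through $o$ whose jets tend to that of $c$. Then, for large $j$, there are metrics $g_j$ such that:*

(i) *$g_j=g$ near $Z$, and $g_j\to g$ in $C^{k-2}$;*

(ii) *for all small $t$, depending on $j$, the point $m(q,\tilde x_j(t))$ is the midpoint of a $g_j$-geodesic from $q$ to $x_j(t)$.*

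**Proof.** Put $r=d(q,\cdot)$. Choose a small $\delta<r(o)/8$ such that the points of $[o,q]$ at distance in $(0,3\delta]$ from $o$ are not in $Z$. Let $e_0$ embed a small disc $D\subset\mathbb R^{n-1}$ transversally to $\operatorname{grad}r$, with $e_0(t,0)=c(t)$.

There are smooth embeddings $e_j,\tilde e_j$ that tend to $e_0$ in $C^k$, equal $e_0$ near $\partial D$, and satisfy $e_j(t,0)=x_j(t)$ and $\tilde e_j(t,0)=\tilde x_j(t)$ for small $t$. Indeed, in a chart, $x_j-c$ is a small polynomial plus a remainder $O(t^{k+1})$. Cutting off the remainder at a sufficiently small scale makes it $C^k$-small. Multiply the sum by a fixed cutoff on $D$ and add it to $e_0$. The same applies to $\tilde x_j$.

Let $\tilde\xi=\operatorname{grad}r\circ\tilde e_j$. Let $\xi$ be the unit field along $e_j$, close to $\tilde\xi$, determined by
$$\langle\xi,de_j\rangle=d(r\circ\tilde e_j).$$
It exists and is smooth by transversality. On $[-3\delta,\delta]\times D$ put
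$$A(\tau,y)=\exp(\tau\xi(y)),\qquad\tilde A(\tau,y)=\exp(\tau\tilde\xi(y)),\qquad\rho(\tau,y)=\tau+r(\tilde e_j(y)).$$
By the Gauss lemma, $(A^*g)(\partial_\tau,\cdot)=(\tilde A^*g)(\partial_\tau,\cdot)=d\rho$.

In a chart, let $B=(1-\chi(\tau))\tilde A+\chi(\tau)A$, where $\chi=0$ for $\tau\le-2\delta$ and $\chi=1$ for $\tau\ge-\delta$. As $j\to\infty$, the three maps tend in $C^{k-1}$ to the same embedding. Hence the form
$$\alpha=d\rho-(B^*g)(\partial_\tau,\cdot)$$
tends to zero in $C^{k-2}$. It is supported in $[-2\delta,-\delta]\times\operatorname{int}D$. Define $g_j=g$ outside the image of $B$, and on that image define it by
$$B^*g_j=B^*g+\alpha\otimes d\rho+d\rho\otimes\alpha-\alpha(\partial_\tau)\,d\rho\otimes d\rho.$$
If $D$ was chosen small enough, (i) holds.

Since $(B^*g_j)(\partial_\tau,\cdot)=d\rho$, the field $\partial_\tau$ is a gradient of unit length, and its integral curves are geodesics. For $y=(t,0)$, follow the radial geodesic from $q$ to $B(-3\delta,y)$, and continue along $B(\cdot,y)$ to $B(0,y)=x_j(t)$. This is a $g_j$-geodesic of length $r(\tilde x_j(t))$. Its first half coincides with that of $[q,\tilde x_j(t)]$, which proves (ii). □

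**Theorem 2.** *On a closed connected manifold of dimension at least two, every smooth metric with conjugate points is a $C^\infty$ limit of rigid metrics.*

**Proof.** We may assume that $g$ has the two properties in Lemma 4. Since $k$ is arbitrary, it suffices to approximate $g$ in $C^{k-2}$ by smooth rigid metrics.

*Step 1: an expanding map.* Let $\gamma(T)$ be conjugate to $p=\gamma(0)$ with multiplicity one. Choose a small $h>0$ such that $\lambda=(T-6h)/(T+h)$ is rational, and put $o=\gamma(T+h)$. Using the branch of $\exp_p^{-1}$ that sends $o$ to $(T+h)\gamma'(0)$, define
$$\Theta(x)=m\big(\exp_p(\lambda\exp_p^{-1}x),\ \gamma(T+8h)\big).$$
Then $\Theta(o)=o$. In a parallel frame, let $J(t)$ be the matrix Jacobi field with $J(0)=0$ and $J'(0)=\mathrm{Id}$. We have
$$d\Theta_o=\big(\tfrac12\mathrm{Id}+O(h^2)\big)J(T-6h)J(T+h)^{-1}.$$
If $e$ spans $\ker J(T)$, then $J'(T)e$ is nonzero and orthogonal to the image of $J(T)$, and $J(T+t)e=tJ'(T)e+O(t^2)$. As $h\to0$, therefore, $d\Theta_o$ tends to the map equal to $-3$ on the line through $J'(T)e$ and to $1/2$ on the image of $J(T)$. Fix $h$ so small that Lemma 5 applies. From now on we use normal coordinates at $o$, and $\mu,\ell,w,c$ are as in that lemma.

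*Step 2: a linear identity between jets.* Let $\sum_{i=0}^{k-1}a_iX^i$ take the value $1$ at $\mu$ and vanish at $\mu^2,\dots,\mu^k$. Since $\ell(c(t))=t+O(t^2)$, Lemma 5 gives
$$\sum_ia_i\,\ell(\Theta^i(c(t)))=t+O(t^{k+1}).\tag{5}$$

We also need a geodesic that will be used only once. Choose short vectors $u_1,\dots,u_{k+1},z$, no two of them parallel, with no $u_i$ parallel to $w$ or tangent at $o$ to $\gamma|_{[0,T+8h]}$. Let $\Xi_i$ be the composition of the three maps of the form $m(q,\cdot)$ that carry $o$ to $u_i$, then $u_i$ to $z$, then $z$ to $o$. The first of these has $q=2u_i$. The differential of $\Xi_i$ at $o$ is close to $\mathrm{Id}/8$, so $\ell(d\Xi_iw)\ne0$.

The jets of the $k+1$ functions $\ell\circ\Xi_i\circ c$ lie in a space of dimension $k$, so they satisfy a linear relation. After renumbering and scaling, the coefficient for $\Xi_1$ is $1$. Adding this relation to (5), we get
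$$\sum_{i=1}^Rb_i\,\ell(\Phi_i(c(t)))=t+O(t^{k+1}).\tag{6}$$
Here $\Phi_1=\Xi_1$ and $b_1=1$, while every other $\Phi_i$ is a power of $\Theta$ or one of $\Xi_2,\dots,\Xi_{k+1}$. By adding terms with coefficient zero, we make $R$ a power of two.

*Step 3: realizing the identity by geodesic averages.* Introduce a real parameter $s$, and put
$$\Psi_1(x,s)=\Xi_1(x+sw),\qquad\Psi_i(x,s)=\Phi_i(x)\quad(i\ge2),\qquad\theta=\sum_ib_i\,\ell\circ\Psi_i.$$
For large even $j$, let $\varepsilon=\mu^{-j}$. Choose rational numbers $\varepsilon_i\in[0,1]$, depending on $j$, and define $y_i$ as follows:
$$\begin{aligned}y_i&=\varepsilon_i\Psi_i,&\varepsilon_i/\varepsilon&\to Rb_i,&&\text{if }b_i\ge0;\\ y_i&=\Theta(\varepsilon_i\Psi_i),&\varepsilon_i/\varepsilon&\to Rb_i/\mu,&&\text{if }b_i<0.\end{aligned}$$
The second choice is possible because $\mu<0$.

Let $\bar y$ be obtained from $y_1,\dots,y_R$ by repeatedly taking midpoints in pairs. This operation is smooth, and its differential at the origin is the arithmetic mean. So the jet of $\bar y/\varepsilon$ converges, and $\ell$ of its limit is the jet of $\theta$. By Lemma 5, the jets of
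$$F_j(x,s)=\Theta^j(\bar y(x,s))$$
converge to that of $F=c\circ\theta$. All these germs send $(0,0)$ to $0$.

The map $(x,s)\mapsto(F(x,s)-x,\ell(x))$ has invertible differential at the origin. Indeed, a vector $(\xi,\sigma)$ in the kernel satisfies $\xi=d\theta(\xi,\sigma)w$ and $\ell(\xi)=0$. Hence $\xi=0$ and $\sigma\,\ell(d\Xi_1w)=0$, so $\sigma=0$. For large even $j$, the inverse function theorem thus gives smooth germs $x_j(t),s_j(t)$, vanishing at $0$, with
$$F_j(x_j(t),s_j(t))=x_j(t),\qquad\ell(x_j(t))=\ell(c(t)).\tag{7}$$
By (6), the pair $(c(t),0)$ solves the limiting equations up to $O(t^{k+1})$. Consequently the jets of $x_j$ and of $\tilde x_j=x_j+s_jw$ both tend to that of $c$.

*Step 4: changing the metric.* Let $Z$ be the union of $\gamma([0,T+8h])$ and of all the segments used in computing the points $\Xi_i(o)$, except for $[o,2u_1]$. By the choice of directions, $Z\cap[o,2u_1]$ does not accumulate at $o$. Apply Lemma 6 with $q=2u_1$. For large even $j$, the metric $g_j$ is as close to $g$ in $C^{k-2}$ as we wish, it is irreducible by Lemma 4, and $x_j'(0)\ne0$. Fix such a $j$.

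Let $f$ be Jensen convex for $g_j$. Then so is $f_+=\max(f,0)$. For small $t$, put $x=x_j(t)$ and follow the computation of $F_j(x,s_j(t))$. Below, constants are independent of $t$.

The first operation in $\Psi_1$ produces $m(q,\tilde x_j(t))$. By Lemma 6 and (1), the value of $f_+$ there is at most $\frac12f_+(x)+\frac12f_+(q)$. Every other operation takes a point at a rational fraction of a $g$-geodesic, each end of which is $x$, a point independent of $t$, or a point already computed. For small $t$ these geodesics lie near $Z$, so they are also $g_j$-geodesics. By (1), every computed point $y$ satisfies $f_+(y)\le f_+(x)+C$.

The last application of $\Theta$ ends by taking a midpoint with $\gamma(T+8h)$. Together with (7), this gives
$$f_+(x)=f_+\big(F_j(x,s_j(t))\big)\le\tfrac12f_+(x)+C'.$$
Thus $f\le2C'$ on a regular arc, and $f$ is constant by Proposition 2. Hence $g_j$ is rigid. □

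**Corollary 2.** *Let $M$ be closed and connected, of dimension $n\ge2$, with universal cover not diffeomorphic to $\mathbb R^n$. Then the rigid metrics form a dense meagre subset of the space of smooth metrics on $M$.*

**Proof.** If a metric had no conjugate points, $\exp_p:T_pM\to M$ would be a universal covering. So Theorem 2 applies to every metric. Meagreness is Theorem 1 with $S$ a point. □

## 6. Final remarks

By Proposition 1, the nonconstant functions of Theorem 1 are unbounded above on every nonempty open set. So, for a generic metric on a closed manifold, Jensen's inequality with rational weights does not give the local boundedness discussed in [7]. This holds even arbitrarily close to the round sphere, where the same inequality forces a function to be constant.

Our results do not decide whether a given metric is rigid. We do not know the answer for a triaxial ellipsoid, for example. Theorem 2 makes no assertion about metrics without conjugate points, and its perturbations have compact support. It would be interesting to know which real analytic metrics on $S^2$ are rigid.
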